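\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ite}[3]{(#1\,?\,#2:#3)}
\newcommand{\acAx}{\ensuremath{\mathfrak{AC}}}
\newcommand{\tr}[1]{\langle #1\rangle}

\title{A short completeness proof for the aleatoric calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for the Aleatoric Calculus}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  In the aleatoric calculus of French, Gozzard and Reynolds, a variable is a
  biased coin that is tossed afresh at each of its occurrences.
  We give a short, self-contained proof of their theorem that seven axiom schemes
  derive every valid equation of the calculus without modalities.
  The proof compares truth tables that have one column for each occurrence of a
  variable. Apart from soundness it needs two lemmas: one expands a formula on a
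  single occurrence, and the other exchanges equally likely rows of a table.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the completeness theorem of French, Gozzard
and Reynolds \cite[Theorem~1]{FGR}. The theorem concerns if-then-else formulae
over independently sampled variables. It says that if two such formulae have the
same probability for every choice of biases, then their equality follows from
seven axiom schemes by ordinary equational reasoning. Completeness for the modal
extension is a separate conjecture of \cite{FGR}, which we do not address.

For Boolean formulae one would simply compare truth tables. Here that appears
to be impossible, as two occurrences of a variable need not take the same value.
Our remedy is to give each {\em occurrence} its own column. Both formulae then
expand directly into tables with the same rows. Comparing the coefficients of two
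polynomials shows that the tables differ by a permutation of equally likely rows,
and one axiom suffices to carry out any such permutation.

\section{Related Work}

The only earlier proof of the theorem that we know is the original one
\cite{FGR}, and we owe to it the plan of placing two formulae on one tree and
exchanging leaves. It converts formulae to trees of arbitrary shape (Lemma~5
there), gives two trees a common shape (Lemma~9), reorders a path by rebuilding
the tree around it (Lemma~7), and exchanges leaves by a recursion that performs
and later undoes these rebuildings (Lemma~8). Below, a single expansion lemma
replaces the first two constructions. The third is not needed, since our tree is
full from the outset, and the fourth reduces to one axiom instance and an
identity between transpositions.

Using a full tree also settles a point that \cite{FGR} passes over. The last step
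there assumes that, for equivalent trees of the same shape, the paths ending in
$\top$ can be matched one to one. For arbitrary shapes this fails, as we show in
Section~\ref{sect:example}. For our trees we prove it.

The closest other argument is due to Staton et al.\ \cite[Section~3.2.2]{Staton}.
They treat coins of unknown bias by permuting the levels of a full tree and using
the linear independence of Bernstein polynomials, and both ideas appear below.
Their proof averages over permutations using coins of fixed rational bias, which
the aleatoric calculus cannot express. French has since studied aleatoric logic
with a fixed-point operator \cite{French23}, and given a proof system for a
refined syntax \cite{FrenchChance}. We keep to the system of \cite{FGR}, and have
not compared our argument with the proofs in those two papers.

The remaining ingredients are classical. The axioms {\bf always}, {\bf never},
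{\bf vacuous} and {\bf tree} are those of Bergstra and Ponse's proposition algebra
\cite{BP}. Our Lemma~\ref{lem:expand} is the Boole--Shannon expansion
\cite{Shannon}, restricted to one occurrence. For a single coin, {\bf swap} is the
medial law, and as we recall it, the exchange of equally weighted leaves of a full
term is also a tool in Je\v{z}ek and Kepka's work on medial groupoids \cite{JK}.
The induction in Lemma~\ref{lem:exchange} is the usual proof that transpositions
along the edges of a finite connected graph generate all permutations of its
vertices. Our contribution is the short route through these ideas. No result from
the cited papers is assumed.

\section{Syntax and Semantics}

We recall the fragment of \cite{FGR} without modalities.

\subsection{Syntax}

Formulae are built from variables $x\in X$ by the grammar
$$\alpha ::= x \mid \top \mid \bot \mid \ite{\alpha}{\alpha}{\alpha}.$$
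To evaluate $\ite{\alpha}{\beta}{\gamma}$ one samples $\alpha$, and continues with
$\beta$ on success and with $\gamma$ on failure.

\subsection{Semantics}

A formula of this fragment sees only the biases at the current world, so a model
may be identified with an assignment of biases.

\begin{definition}\label{def:semantics}
  A {\em valuation} is a map $P:X\to[0,1]$. It extends to formulae by
  $P(\top)=1$, $P(\bot)=0$ and
  $$P(\ite{\alpha}{\beta}{\gamma})=P(\alpha)P(\beta)+(1-P(\alpha))P(\gamma).$$
  We call $\alpha$ and $\beta$ {\em semantically equivalent}, and write
  $\alpha\cong\beta$, if $P(\alpha)=P(\beta)$ for every valuation $P$.
\end{definition}

\subsection{Example}\label{sect:example}

The events ``heads, then tails'' and ``tails, then heads'' are expressed by
$$\phi_0=\ite{x}{\ite{x}{\bot}{\top}}{\bot}
  \qquad\text{and}\qquad \psi_0=\ite{x}{\bot}{x}.$$
Both have probability $P(x)(1-P(x))$. So do the formulae
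\begin{gather*}
  \ite{x}{\ite{x}{\bot}{\top}}{\ite{x}{\ite{x}{\bot}{\bot}}{\bot}},\\
  \ite{x}{\ite{x}{\bot}{\bot}}{\ite{x}{\ite{x}{\top}{\top}}{\bot}}.
\end{gather*}
These last two are trees of the same shape, but one has a single leaf $\top$ and
the other has two. A common shape is therefore not enough to match up leaves.

\section{Axioms and Completeness}

\subsection{The axiom system}

The system \acAx\ of \cite{FGR} has the following axiom schemes, in which the
letters stand for arbitrary formulae:
$$
\begin{array}{l@{\qquad}rcl}
  {\bf id}      & x &\simeq& x\\
  {\bf vacuous} & \ite{x}{\top}{\bot} &\simeq& x\\
  {\bf ignore}  & \ite{x}{y}{y} &\simeq& y\\
  {\bf always}  & \ite{\top}{x}{y} &\simeq& x\\
  {\bf never}   & \ite{\bot}{x}{y} &\simeq& y\\
  {\bf tree}    & \ite{\ite{x}{y}{z}}{p}{q} &\simeq&
                  \ite{x}{\ite{y}{p}{q}}{\ite{z}{p}{q}}\\
  {\bf swap}    & \ite{x}{\ite{y}{p}{q}}{\ite{y}{r}{s}} &\simeq&
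                  \ite{y}{\ite{x}{p}{r}}{\ite{x}{q}{s}}
\end{array}
$$
Its rules are symmetry, transitivity and {\bf Subs}: from $\alpha\simeq\beta$ and
$\gamma\simeq\delta$ infer
$\alpha[x\backslash\gamma]\simeq\beta[x\backslash\delta]$, where the substitution
is made at all occurrences of the variable $x$. As usual, fresh variables are
available in derivations. Taking $\alpha=\beta$, with a fresh variable marking one
position, {\bf Subs} allows any subformula to be replaced by a provably equal one.
It is used this way in \cite{FGR}, and we do the same without further comment.

\begin{lemma}\label{lem:sound}
  If $\alpha\simeq\beta$ then $\alpha\cong\beta$.
\end{lemma}

\begin{proof}
  The first five axioms are immediate from Definition~\ref{def:semantics}.
  Identify each letter with its probability and put $\bar u=1-u$. Both sides of
  {\bf tree} evaluate to $xyp+x\bar yq+\bar xzp+\bar x\bar zq$, and both sides of
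  {\bf swap} to $xyp+x\bar yq+\bar xyr+\bar x\bar ys$. The relation $\cong$ is
  symmetric and transitive. For {\bf Subs}, evaluate $\alpha\cong\beta$ at the
  valuation obtained from $P$ by giving $x$ the value $P(\gamma)=P(\delta)$.
  \qed
\end{proof}

\subsection{Expanding an occurrence}

A {\em context} $C$ is a formula in which {\em at most one} position is left as a
hole. We write $C[\alpha]$ for the result of filling the hole, if there is one,
with $\alpha$.

\begin{lemma}\label{lem:expand}
  For every context $C$ and variable $x$, we have
  $C[x]\simeq\ite{x}{C[\top]}{C[\bot]}$.
\end{lemma}

\begin{proof}
  We use induction on $C$. If there is no hole this is {\bf ignore}, and if $C$ is
  just the hole it is {\bf vacuous}. Otherwise the hole lies in one argument $D$
  of the outermost conditional. By induction we may replace $D[x]$ with
  $\ite{x}{\mu}{\nu}$, where $\mu=D[\top]$ and $\nu=D[\bot]$. According to the
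  position of $D$, it remains to show
  \begin{align*}
    \ite{\ite{x}{\mu}{\nu}}{\alpha}{\beta}
      &\simeq \ite{x}{\ite{\mu}{\alpha}{\beta}}{\ite{\nu}{\alpha}{\beta}},\\
    \ite{\alpha}{\ite{x}{\mu}{\nu}}{\beta}
      &\simeq \ite{x}{\ite{\alpha}{\mu}{\beta}}{\ite{\alpha}{\nu}{\beta}},\\
    \ite{\alpha}{\beta}{\ite{x}{\mu}{\nu}}
      &\simeq \ite{x}{\ite{\alpha}{\beta}{\mu}}{\ite{\alpha}{\beta}{\nu}}.
  \end{align*}
  The first line is {\bf tree}. The other two are {\bf swap}, once $\beta$ on the
  left has been rewritten as $\ite{x}{\beta}{\beta}$ by {\bf ignore}.
  \qed
\end{proof}

\subsection{Exchanging rows}

Fix a list of variables $x_1,\dots,x_n$, with repetitions allowed, and think of it
as a sequence of $n$ tosses. We abbreviate $A\cup\{i\}$ to $A+i$, and
$A\setminus\{i\}$ to $A-i$.

\begin{definition}
  A {\em row} is a set $A\subseteq\{1,\dots,n\}$, recording the tosses that
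  succeed. Its {\em monomial} is $m(A)=\prod_{i\in A}t_{x_i}$, where there is one
  commuting indeterminate $t_x$ for each variable $x$. A {\em table} is a map $F$
  from rows to formulae. We define tables $T_iF$ and a formula $\tr F$ by
  $$(T_iF)(A)=\ite{x_i}{F(A+i)}{F(A-i)},\qquad
    \tr F=(T_1\cdots T_nF)(\emptyset).$$
\end{definition}

Thus $\tr F$ is the full binary tree that tests $x_i$ at level $i$, and has $F(A)$
at the leaf reached when exactly the tests in $A$ succeed.

Write $F\simeq G$ if $F(A)\simeq G(A)$ for all rows $A$. Each $T_i$ preserves this
relation. For $i\ne j$ and any row $S$, putting $R=S-i-j$, the formula
$(T_iT_jF)(S)$ is
\begin{equation}\label{eq:two}
  \ite{x_i}{\ite{x_j}{F(R+i+j)}{F(R+i)}}{\ite{x_j}{F(R+j)}{F(R)}}.
\end{equation}
So {\bf swap} gives $T_iT_jF\simeq T_jT_iF$, and up to $\simeq$ the operators
defining $\tr F$ may be applied in any order. When $x_i=x_j$ the same axiom has a
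second reading: it exchanges the two middle entries of (\ref{eq:two}) and changes
nothing else. The next proof uses both readings.

\begin{lemma}\label{lem:exchange}
  Let $\sigma$ be a permutation of the rows with $m(\sigma(A))=m(A)$ for all $A$.
  Then $\tr{F\circ\sigma}\simeq\tr F$ for every table $F$.
\end{lemma}

\begin{proof}
  Call a permutation {\em safe} if it satisfies the conclusion for every table.
  Products of safe permutations are safe, so it suffices to treat the
  transposition $(A\ B)$ of two distinct rows with $m(A)=m(B)$. We use induction
  on $|A\setminus B|$. Since $m(A\setminus B)=m(B\setminus A)$ and $A\neq B$, there
  are $i\in A\setminus B$ and $j\in B\setminus A$ with $x_i=x_j$. Put $A'=A-i+j$,
  which has the same monomial as $A$.

  We first show that $(A\ A')$ is safe. Passing from $F$ to $G=F\circ(A\ A')$
  leaves (\ref{eq:two}) unchanged unless $R=A-i$, and in that case it exchanges the
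  two middle entries. Hence $T_iT_jF\simeq T_iT_jG$ by {\bf swap}. Applying the
  other $n-2$ operators and reordering gives $\tr F\simeq\tr G$.

  If $A'=B$ we are done. Otherwise $(A'\ B)$ is safe by induction, and therefore
  so is $(A\ B)=(A\ A')(A'\ B)(A\ A')$.
  \qed
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{thm:complete}
  For all formulae $\phi$ and $\psi$ of the aleatoric calculus without modalities,
  if $\phi\cong\psi$ then $\phi\simeq\psi$ is derivable in \acAx.
\end{theorem}

\begin{proof}
  Number all the variable occurrences in $\phi$, followed by those in $\psi$, as
  $1,\dots,n$, and let $x_i$ be the variable at occurrence $i$. For
  $0\le k\le n$, obtain $F_k(A)$ from $\phi$ by replacing each of its occurrences
  numbered $i\le k$ with $\top$ if $i\in A$, and with $\bot$ otherwise.
  Lemma~\ref{lem:expand} gives $F_{k-1}\simeq T_kF_k$, where the context has no
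  hole if occurrence $k$ belongs to $\psi$. Hence
  $\phi=F_0(\emptyset)\simeq\tr{F_n}$. The entries of $F_n$ contain no variables,
  so {\bf always} and {\bf never} reduce each of them, from the inside out, to a
  constant. Thus $\phi\simeq\tr F$ for a table $F$ with entries in
  $\{\top,\bot\}$. Likewise $\psi\simeq\tr G$ for such a table $G$, over the same
  list $x_1,\dots,x_n$.

  Give the $t_x$ arbitrary positive real values and take $P(x)=t_x/(1+t_x)$.
  Unfolding Definition~\ref{def:semantics} along the $n$ levels of the tree gives
  $$P(\tr F)=\sum_{A:\,F(A)=\top}\ \prod_{i\in A}P(x_i)\prod_{i\notin A}(1-P(x_i))
    =\frac{\sum_{A:\,F(A)=\top}m(A)}{\prod_{i=1}^n(1+t_{x_i})},$$
  and similarly for $G$. By Lemma~\ref{lem:sound} and $\phi\cong\psi$, the two
  numerators agree at all positive arguments. They are polynomials, so their
  coefficients agree. That is, among the rows with any given monomial, $F$ and $G$
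  take the value $\top$ equally often, and hence also the value $\bot$. It follows
  that $G=F\circ\sigma$ for a permutation $\sigma$ that preserves monomials.
  Lemma~\ref{lem:exchange} now gives $\phi\simeq\tr F\simeq\tr G\simeq\psi$.
  \qed
\end{proof}

To illustrate, the formulae $\phi_0$ and $\psi_0$ of Section~\ref{sect:example}
have four occurrences of $x$ between them. Writing rows as strings of digits, $F$
is $\top$ on the rows $1,13,14,134$, and $G$ is $\top$ on $4,24,14,124$. Both
numerators are $t_x+2t_x^2+t_x^3$, and we may take
$\sigma=(1\ \,4)(13\ \,24)(134\ \,124)$. The first and last factors are base cases
of Lemma~\ref{lem:exchange}, and the middle one is the product
$(13\ \,14)(14\ \,24)(13\ \,14)$ of three base cases.

\section{Conclusion}

Once occurrences take the place of variables, completeness of the aleatoric
calculus is a truth table argument. The axioms turn two formulae into tables with
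the same rows, semantic equivalence fixes the number of true rows for each
monomial, and {\bf swap} moves those rows into position. The argument relies on
the biases of distinct variables ranging independently over $[0,1]$. The values of
conditional expectation terms do not range independently, so the modal calculus
would require further ideas.

\end{document}
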